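# The Exact Restricted Isometry Constant of Principal Component Pursuit with Reduced Linear Measurements at Fixed Corruption Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** You, Wan, and Xu bounded the two components of a low-rank plus sparse matrix by its reduced linear measurements, for a low-rank component fixed in advance. We determine how far such a bound can hold for all incoherent matrices at once. The matrices are $n\times n$, the sparse support is Bernoulli with fixed density $\rho$, the measurement subspace is random with codimension $o(n^2)$, and incoherence is imposed on the row and column spaces only. If $\mu r\log n/n\to\kappa$, the restricted isometry constant of $(L,S)\mapsto\mathscr P_Q(L+S)$ tends to $\sqrt\theta$, where $\theta$ is the largest density whose relative entropy from $\rho$ is at most $2\kappa$. A rank-one example gives the lower bound, and we prove that no matrix of higher rank is asymptotically worse. The property therefore breaks down at $\mu r\sim n\log(1/\rho)/(2\log n)$. As a consequence, the real and complex minrank of a random graph of fixed density are asymptotic to its clique cover number.

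## 1. Introduction

Principal component pursuit splits a data matrix $M$ into a low-rank part $L$ and a sparse part $S$ [2]. In the version with reduced linear measurements (PCP_RLM), only a projection $\mathscr P_QM$ is observed [3]. Strongly convex forms of these programs need a penalty parameter that is large compared with the unknown components [4]. For this reason You, Wan, and Xu [1] proved a restricted isometry estimate, which controls $L$ and $S$ by $\|\mathscr P_QM\|_F$.

Their estimate concerns one matrix $L$, chosen independently of the support of $S$. So does the tangent space estimate of Candès and Recht [5] on which it rests. A restricted isometry property (RIP) usually holds for a whole class at once. Meka, Jain, and Dhillon [6] proved such a property for random entries of incoherent matrices, but at fixed density their condition requires $\mu r=O(\sqrt{n/\log n})$. Uniform bounds for max-norm balls lose several logarithms [7]. Tanner and Vary [8] allow arbitrary supports, under a condition that excludes a fixed density of corruptions. In this paper we find both the range of the uniform property and its constant.

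### 1.1. Contents and Notations

We write $\|X\|_F$ for the Frobenius norm, and $\|z\|$ or $|z|$ for the Euclidean norm. The notation $\Omega\sim\mathrm{Ber}(\rho)$ means that each entry belongs to $\Omega$ independently with probability $\rho$, and $\mathscr P_\Omega$ keeps these entries. "With high probability" means with probability tending to one.

A matrix with reduced singular value decomposition $U\Sigma V^*$ is called *$k$-spread* if
$$\max_i\|U^*e_i\|^2\le \frac1k,\qquad \max_j\|V^*e_j\|^2\le\frac1k. \tag{1}$$
Equivalently, each vector $z$ in its row or column space satisfies $\max_j|z_j|^2\le\|z\|^2/k$. For $k=n/(\mu r)$ this is the usual subspace incoherence. Let $\mathcal L_k$ be the set of real $k$-spread $n\times n$ matrices. Their rank is at most $n/k$.

Finally, put
$$D(t\|\rho)=t\log\frac t\rho+(1-t)\log\frac{1-t}{1-\rho},\qquad [\theta_-,\theta]=\{t\in[0,1]:D(t\|\rho)\le2\kappa\}. \tag{2}$$
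Thus $\theta=\rho$ when $\kappa=0$, and $\theta<1$ exactly when $2\kappa<\log(1/\rho)$.

### 1.2. Basic Problem and Main Result

Let $\Omega\sim\mathrm{Ber}(\rho)$, and let $Q^\perp$ be an independent Haar distributed $p$-dimensional subspace of $\mathbb R^{n\times n}$. Our starting point is the following result.

**Theorem 1** (see [1, Lemma 12 and Theorem 4]). *Let $L$ be a fixed $\mu$-incoherent matrix of rank $r$, let $S$ have support $\Omega$, and put $M=L+S$. If $\mu r\le cn/\log^2n$ and $\rho\le c$, then with high probability*
$$\|L\|_F+\|S\|_F\le5\|M\|_F. \tag{3}$$
*If also $p=O(n)$, $\rho\le c\delta^2/(p\log n)$, $r+\log n\le c\delta^2n^2/p$, and $M$ is independent of $Q$, then $\|\mathscr P_QM\|_F\ge(1-\delta)\|M\|_F$ with high probability. Here $c>0$ is a small numerical constant.*

We ask how far this extends when $L$ and $S$ may depend on $\Omega$ and $Q$. Let $\delta_k$ be the least number such that
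$$\Big|\,\|\mathscr P_Q(L+S)\|_F^2-\|L\|_F^2-\|S\|_F^2\Big|\le\delta_k\big(\|L\|_F^2+\|S\|_F^2\big) \tag{4}$$
for all $L\in\mathcal L_k$ and all $S$ supported on $\Omega$. The main step is to find how much of the energy of $L$ can lie on $\Omega$.

**Theorem 2.** *Fix $\rho\in(0,1)$ and $\kappa\in[0,\infty)$. Let $1\le k\le n$ and $(\log n)/k\to\kappa$. Then, in probability,*
$$\sup_{0\ne L\in\mathcal L_k}\frac{\|\mathscr P_\Omega L\|_F^2}{\|L\|_F^2}\to\theta,\qquad \inf_{0\ne L\in\mathcal L_k}\frac{\|\mathscr P_\Omega L\|_F^2}{\|L\|_F^2}\to\theta_-. \tag{5}$$
*Both limits are attained asymptotically by matrices of rank one.*

**Theorem 3.** *Under the assumptions of Theorem 2, let $p=o(n^2)$. Then $\delta_k\to\sqrt\theta$ in probability. Moreover:*

*(a) If $2\kappa<\log(1/\rho)$, the least constant $C$ such that*
$$\|L\|_F+\|S\|_F\le C\|\mathscr P_Q(L+S)\|_F$$
*for all pairs in (4) tends in probability to $\sqrt{2/(1-\sqrt\theta)}$.*

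*(b) If $2\kappa>\log(1/\rho)$, then with high probability some nonzero pair in (4) has $L+S=0$. No measurements of $M$ can then bound its components uniformly.*

**Remark 4.** The rank range of Theorem 1 corresponds to $\kappa=0$. Condition (1) is the only incoherence needed for (3). The recovery theorem of [3] also assumes $\|UV^*\|_\infty\le\sqrt{\mu r}/n$, and we discuss this smaller class in Remark 7. Differences of spread matrices need not be spread, so Theorem 3 does not assert uniform recovery.

The same argument gives a lower bound with no incoherence assumption. The *minrank* of a graph is the least rank of a matrix that has nonzero diagonal entries and vanishes at all pairs of distinct nonadjacent vertices.

**Theorem 5.** *For fixed $\rho\in(0,1)$, with high probability the minrank of $G(N,\rho)$ over $\mathbb R$ and over $\mathbb C$ equals*
$$(1+o(1))\frac{N\log(1/\rho)}{2\log N}. \tag{6}$$

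### 1.3. Contributions and Organization

At fixed density, Theorem 2 extends the range $\mu r=O(\sqrt{n/\log n})$ of [6] to the largest possible one and identifies the isometry constants. The order of magnitude in Theorem 5 is due to Golovnev, Regev, and Weinstein [9] over fixed finite fields, and to Alon, Balla, Gishboliner, Mond, and Mousset [10] over all fields. To our knowledge, the leading constant was not known.

The example is a dense block. Its existence follows by standard methods; compare [11, 12]. The new part is the matching upper bound, which comes from a short approximate description of the level sets of $L$. It uses the perceptron argument [13], sample compression [14], and containers in the sense of Kleitman and Winston [15]. Approximation level by level also appears in RIP proofs such as [16], and describing a matrix through a few rows and columns is the idea of [9].

Section 2 proves Theorem 2. Section 3 deduces Theorems 3 and 5, and Section 4 concludes.

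## 2. The Proof of Theorem 2

We first give the example. We then bound the length of a description of $L$, and finish with a union bound over descriptions.

### 2.1. Bounding the Behavior of $\|\mathscr P_\Omega L\|_F$ from Below

A *block* is a product of a set of rows and a set of columns. The indicator of an $h\times h$ block has rank one and is $h$-spread.

**Lemma 6.** *Let $h$ be an integer with $(\log n)/h\to\kappa>0$. With high probability some $h\times h$ block contains at least $(\theta-o(1))h^2$ points of $\Omega$. If $2\kappa>\log(1/\rho)$, then with high probability some such block lies inside $\Omega$.*

*Proof.* Write $D=D(\theta\|\rho)$, so that $hD\le(2+o(1))\log n$. Call a block *regular* if each of its sub-blocks, with $s$ cells, contains $\theta s\pm h^{7/4}$ points. Under $\mathrm{Ber}(\theta)$, Hoeffding's inequality shows that a given block is regular with probability at least $1-2\cdot4^he^{-2h^{3/2}}$. By a change of measure, under $\mathrm{Ber}(\rho)$ this probability is at least $e^{-h^2D-o(h^2)}$.

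Suppose that two regular blocks share $a$ rows and $b$ columns. Their union has $s=2h^2-ab$ cells and at least $\theta s-3h^{7/4}$ points. By the Chernoff bound this has probability at most $e^{-sD+o(h^2)}$. The fraction of pairs of blocks with this overlap is at most $(h^2/n)^{a+b}$. Since $ab\le h(a+b)/2$, the number $X$ of regular blocks satisfies
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le e^{o(h^2)}\sum_{0\le a,b\le h}\Big(\frac{h^2e^{hD/2}}n\Big)^{a+b}\le e^{o(h^2)}. \tag{7}$$
Hence $\mathbb P(X>0)\ge e^{-o(h^2)}$.

The largest number of points in an $h\times h$ block is a convex $h$-Lipschitz function of the indicators of $\Omega$. By Talagrand's inequality [17], it differs from its median by $xh^2$ or more with probability at most $4e^{-x^2h^2/4}$. The median is therefore at least $(\theta-o(1))h^2$, and the first claim follows.

For the second claim, let $X$ count the blocks inside $\Omega$. The first inequality of (7) then holds with $D=\log(1/\rho)$ and without the factor $e^{o(h^2)}$. Now $h^2e^{hD/2}/n\to0$, so the ratio tends to one. $\square$

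**Remark 7.** For $k=n/(\mu r)$ and $\mu\ge2$, the example can be given rank exactly $r$ by adding $r-1$ blocks on new rows and columns, with tiny coefficients.

It does not satisfy the extra condition of Remark 4, but a variant does. Let $\kappa>0$ and $h=\lceil k\rceil+1$. Let $u,v$ be the normalized indicators of the sides of the dense block, and $u',v'$ those of their complements. For $x>0$, the matrix
$$(u+u')(v+v')^T+x(u-u')(v'-v)^T$$
is $k$-spread and has $UV^*=uv'^T+u'v^T$, whose entries are at most $(nk)^{-1/2}$. All rows and columns of $\Omega$ have density $\rho+o(1)$. As $x\to0$, the share of the energy on $\Omega$ is thus at least $\rho+(\theta-\rho)/4-o(1)$. So the extra condition reduces the excess $\theta-\rho$ by a factor of at most four.

### 2.2. Bounding the Description Length of $L$

In this subsection $(\log N)/k\to\kappa>0$, and $L\in\mathbb C^{N\times N}$ is $k$-spread with $\|L\|_F=1$. Fix $\zeta\in(0,1/20)$. Constants in $O(\cdot)$ depend only on $\kappa$, and those in $O_\zeta(\cdot)$ also depend on $\zeta$. All estimates are for large $N$ and are uniform in $L$.

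*Levels.* Identify $\mathbb C^2$ with $\mathbb R^4$, and define $Z_i\in(\mathbb R^4)^N$ by $Z_i(j)=(L_{ij},L_{ji})$. By (1),
$$\sum_i\|Z_i\|^2=2,\qquad |Z_i(j)|^2=|Z_j(i)|^2\le\frac{\|Z_j\|^2}k\le\frac2{k^2}. \tag{8}$$
Let $\epsilon_l=(2/k)(1-\zeta)^l$, and let $l_*=O_\zeta(\log N)$ be the first index with $\epsilon_{l_*}\le\zeta/N$. We shall use repeatedly that
$$\sum_{l:\,\epsilon_l\le x}\epsilon_l^2\le x^2/\zeta. \tag{9}$$
A *layered set* is a sequence $X=(X_l)_{1\le l\le l_*}$ of subsets of $[N]^2$. Its *weight* is $w(X)=\sum_l\epsilon_l^2|X_l|$. Set operations act level by level. The level sets of $L$ form the symmetric layered set
$$E_l=\{(i,j):\epsilon_l\le|Z_i(j)|<\epsilon_{l-1}\}.$$

*Messages.* An encoder who knows $L$ sends messages $m_1,\dots,m_{l_*}$ to a decoder who knows only $N,k,\zeta$. A message is a sequence of choices, each from a list determined by the earlier choices. A choice among $s$ alternatives has length $\log s$. Writing $|m_l|$ for the total length of $m_l$, we have Kraft's inequality
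$$\sum_{m_1,\dots,m_l}e^{-|m_1|-\dots-|m_l|}\le1. \tag{10}$$
The *cost* of the messages is $\sum_l\epsilon_l^2|m_l|$. By (9), sending a bounded number of integers in $[0,N^2]$ at each level costs $O_\zeta(k^{-2}\log N)=o(1)$. We send all cardinalities in this way.

**Lemma 8.** *Let $X\subset C$, with $w(C)=O_\zeta(\log N)$ and $w(X)=O_\zeta(1/k)$. Suppose that the decoder meets the elements of $C_l$ one at a time. Then $X$ can be sent at cost $o(1)$, together with a label for each of its elements from an alphabet of size $O_\zeta(\log N)$.*

*Proof.* Send $|C_l|$, $|X_l|$, and the positions of $X_l$ in the list $C_l$. For $s=\log^2N$ we have $\binom cx\le s^x(1+1/s)^c$, hence $\log\binom cx\le x\log s+c/s$. The cost is at most $O_\zeta(w(X)\log\log N)+w(C)/s+o(1)=o(1)$. $\square$

*Kernels.* Let $a(i)$ be the least integer power of two that is at least $\max\{\|Z_i\|^2/k,\,1/(Nk)\}$. We call it the *class* of $i$. There are $O(\log N)$ possible classes, and $\sum_ia(i)\le6/k$.

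Write $L=\sum_s\sigma_su_sv_s^*$. For a class $a$, keep the indices $s$ with $\sigma_s^2\ge\zeta^4k^2a$. Let $H_a\subset(\mathbb R^4)^N$ consist of the pairs $(x,y)$ with $x$ in the complex span of these $\bar v_s$ and $y$ in the complex span of these $u_s$. Put
$$K_a=k\mathscr P_{H_a},\qquad \tilde Z_i=\mathscr P_{H_{a(i)}}Z_i.$$
Condition (1) shows that the diagonal $4\times4$ blocks satisfy $K_a(j,j)\preceq I_4$. It also gives $\|Z_i-\tilde Z_i\|^2\le2\zeta^4k\,a(i)$. Summing over $i$, and summing a geometric series for each $s$, we get
$$\sum_i\|Z_i-\tilde Z_i\|^2\le12\zeta^4,\qquad\sum_aa\dim_{\mathbb R}H_a\le\frac8{\zeta^4k^2}. \tag{11}$$
We write $K_a(j,J)$ for block row $j$ of $K_a$, with the blocks outside $J$ replaced by zero.

Finally, fix a finite set of unit vectors in $\mathbb R^4$, called *directions*, such that each $y$ has a direction $\nu(y)$ with $\langle\nu(y),y\rangle\ge(1-\zeta)|y|$.

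The next lemma approximates all rows by using a small common set of columns.

**Lemma 9.** *Let $C$ be a layered set and $\eta\in[\zeta,1]$. There are $J\subset[N]$, layered sets $R\subset C$ and $B$, and vectors $\alpha_i^l\in(\mathbb R^4)^N$ supported on $J$, with the following properties. Put $F_i^l=K_{a(i)}\alpha_i^l$.*

*(a) The vectors $\alpha_i^l$ are determined by $R_1,\dots,R_l$ and one direction for each of their elements. Also*
$$w(R)\le\frac2{k(1-\zeta)^2\eta^2}.$$

*(b) $\|\alpha_i^l\|^2\le a(i)$ and $\sum_i\|F_i^l\|^2\le8$.*

*(c) $w(B)=O(\zeta)$, and $|Z_i(j)-F_i^l(j)|\le(\eta+\zeta)\epsilon_l$ for $(i,j)\in C_l\setminus B_l$.*

*(d) $\sum_{j,a}a\|K_a(j,J)\|_F^2=O_\zeta(1/k)$ and $\sum_{j\in J}a(j)=O_\zeta(1/k^2)$.*

*Proof.* Put each index in $J$ independently with probability $q=\zeta^{-4}/k$. Treat each row $i$ separately, starting from $\alpha_i=0$, and go through the levels in order.

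At level $l$, repeat the following as long as possible. Take the first unmarked pair $(i,j)\in C_l$ for which
$$y=\tilde Z_i(j)-(K_{a(i)}\alpha_i)(j)$$
has $|y|>\eta\epsilon_l$, and mark it permanently. If $j\in J$, put $(i,j)$ in $R_l$ and set $\alpha_i(j)=h\nu(y)$, where $h=(1-\zeta)\eta\epsilon_l$. Let $\alpha_i^l$ be the vector at the end of level $l$.

The residual $\tilde Z_i-K_{a(i)}\alpha_i$ lies in $H_{a(i)}$. An update therefore lowers $k^{-1}\|\tilde Z_i-K_{a(i)}\alpha_i\|^2$ by
$$2h\langle\nu(y),y\rangle-h^2\langle\nu(y),K_{a(i)}(j,j)\nu(y)\rangle\ge h^2. \tag{12}$$
Each coordinate of $\alpha_i$ is set at most once. Thus $\|\alpha_i^l\|^2\le\|Z_i\|^2/k$ and $\|F_i^l\|\le2\|Z_i\|$. With (8), this gives (a) and (b).

Let $R_l'$ consist of all pairs marked at level $l$. Until $(i,j)$ is marked, the process in row $i$ does not ask whether $j\in J$. Hence $\mathbb Ew(R)=q\,\mathbb Ew(R')$, and (a) gives $\mathbb Ew(R')=O(\zeta^2)$.

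Let $B_l$ consist of $R_1'\cup\dots\cup R_l'$ and the pairs with $|Z_i(j)-\tilde Z_i(j)|>\zeta\epsilon_l$. The error bound in (c) holds by construction. By (9) and (11),
$$\mathbb Ew(B)\le\zeta^{-1}\mathbb Ew(R')+12\zeta=O(\zeta).$$
Since $\|K_a\|_F^2=k^2\dim_{\mathbb R}H_a$, the two sums in (d) have expectations at most $8q\zeta^{-4}$ and $6q/k$. By Markov's inequality, some $J$ makes these two sums and $w(B)$ at most four times their expected bounds. $\square$

The decoder does not know the kernels, so it cannot compute $F_i^l$ from $\alpha_i^l$. It keeps instead a $4\times4N$ matrix $Y_{j,a}$ for each column and class, initially zero. Its *prediction* for $(i,j)$ at level $l$ is $Y_{j,a(i)}\alpha_i^l$. The *error* is
$$y=F_i^l(j)-Y_{j,a(i)}\alpha_i^l.$$
If $|y|>\zeta\epsilon_l$, the encoder may order a *correction*:
$$Y_{j,a(i)}\leftarrow Y_{j,a(i)}+\frac{(1-\zeta)\zeta\epsilon_l}{a(i)}\,\nu(y)(\alpha_i^l)^T. \tag{13}$$
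A correction is specified by its position and its direction. If $\alpha_i^l=0$, the prediction and the error vanish, so the class of $i$ is not needed.

**Lemma 10.** *In any run, the corrections in column $j$ have weight at most*
$$b_j=\frac1{(1-\zeta)^2\zeta^2}\sum_aa\|K_a(j,J)\|_F^2,\qquad\text{and}\quad\sum_jb_j=O_\zeta(1/k).$$

*Proof.* Put $a=a(i)$ and $h=(1-\zeta)\zeta\epsilon_l$. We have $y=(K_a(j,J)-Y_{j,a})\alpha_i^l$. Hence (13) lowers $a\|K_a(j,J)-Y_{j,a}\|_F^2$ by
$$2h\langle\nu(y),y\rangle-h^2\|\alpha_i^l\|^2/a\ge h^2.$$
Sum over the corrections and use Lemma 9(d). $\square$

For an unordered pair $e=\{i,j\}$ with $i\ne j$, put $\omega_e=|L_{ij}|^2+|L_{ji}|^2$. By (1) the diagonal has energy at most $1/k$, so
$$1-1/k\le\sum_e\omega_e\le1. \tag{14}$$

**Theorem 11.** *There is a decoder that computes a set $T_l$ of unordered pairs from $m_1,\dots,m_l$, with the following property. Every $L$ as above has messages of cost at most $2\kappa+O(\zeta)$ for which $T_1\subset\dots\subset T_{l_*}$ and*
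$$\sum_e|W_e-\omega_e|=O(\zeta). \tag{15}$$
*Here $W_e=\epsilon_l^2$ if $e$ first appears in $T_l$, and $W_e=0$ if it never appears.*

*Proof.* Each message has four parts, one for each step below. Decoding a part uses only earlier parts and earlier levels. Only the first part has a cost that does not tend to zero.

*Step 1: the coefficients.* Apply Lemma 9 with $C=E$ and $\eta=1-4\zeta$. Let $J_l$ be the set of columns met by $R_l$. By (8), each $j\in J_l$ has $a(j)\ge\epsilon_l^2$. Hence (9) and Lemma 9(d) give
$$\sum_l\epsilon_l^2|J_l|=O_\zeta(k^{-2}).$$
Listing the sets $J_l$ therefore costs $o(1)$.

Next send $R_l$ as a subset of $[N]\times J_l$. Since $|J_l|\le|R_l|$, the length is
$$\log\binom{N|J_l|}{|R_l|}\le|R_l|\log(eN).$$
Attach to each element its direction and the class of its row. The cost of this step is at most
$$w(R)\big(\log N+O_\zeta(\log\log N)\big)+o(1)\le2\kappa+O(\zeta). \tag{16}$$

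Let $E'=E\setminus(B\cup B^T)$. This layered set is symmetric, and $w(E\setminus E')=O(\zeta)$. By Lemma 9(c),
$$|F_i^l(j)|\ge3\zeta\epsilon_l\qquad\text{for }(i,j)\in E_l'. \tag{17}$$

The next two steps use the following *scan*. Start with zero matrices $Y_{j,a}$, and at each level visit all pairs in a fixed order. *Flag* a pair if its prediction has norm at least $2\zeta\epsilon_l$. Correct every flagged pair whose error exceeds $\zeta\epsilon_l$. An unflagged pair of $E_l'$ is a *miss*. By (17), a correction is allowed at a miss. The two scans differ in which misses they correct.

A flagged pair that is not corrected has $|F_i^l(j)|\ge\zeta\epsilon_l$. By Lemmas 9(b) and 10, the flagged pairs have weight at most
$$8l_*/\zeta^2+O_\zeta(1/k)=O_\zeta(\log N). \tag{18}$$
The decoder sees the flags as the scan proceeds. By Lemma 8, the corrections at flagged pairs cost $o(1)$.

Now choose a set $I$ by including each index independently with probability $k^{-1/2}$. This set is not sent.

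*Step 2: a container for the columns in $I$.* Run a scan that corrects a miss $(i,j)$ exactly when $j\in I$. Send these corrections explicitly, with length $2\log N+O_\zeta(1)$ each. Their expected weight is at most $k^{-1/2}\sum_jb_j=O_\zeta(k^{-3/2})$, so their expected cost is $o(1)$.

Let $C'$ consist of the flagged pairs and the corrected misses. The decoder knows $C'$, and $w(C')=O_\zeta(\log N)$. Moreover, $C'$ contains every $(i,j)\in E'$ with $j\in I$.

*Step 3: a container for all columns.* Run a new scan that corrects a miss $(i,j)$ exactly when $i\in I$. By the symmetry of $E'$, each such miss belongs to $(C')^T$. Lemmas 8 and 10 show that these corrections cost $o(1)$.

The scan in column $j$ depends on $I$ only through the misses in that column. The pair $(i,j)$ lies in at most one level of $E'$. Thus the event that it is a miss is independent of the event $i\in I$. It follows that
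$$\mathbb E\,w(\text{misses})=k^{1/2}\,\mathbb E\,w(\text{corrected misses})\le k^{1/2}\sum_jb_j=o(1). \tag{19}$$

By Markov's inequality, fix $I$ so that both this weight and the cost of Step 2 are $o(1)$. Let $C$ be the set flagged in Step 3. The decoder knows $C$, and
$$w(C)=O_\zeta(\log N),\qquad w(E\setminus C)=O(\zeta). \tag{20}$$

*Step 4: the values inside the container.* Apply Lemma 9 again, to this $C$ with $\eta=\zeta$. The new set $R$ lies in $C$. By Lemma 8, it can be sent with its directions and classes at cost $o(1)$.

Using the new coefficients and new zero matrices $Y_{j,a}$, visit the pairs of $C_l$ and correct every error larger than $\zeta\epsilon_l$. By Lemmas 8 and 10, this also costs $o(1)$.

Let $B'$ be the union of the new exceptional set and these corrections. Then $w(B')=O(\zeta)$. On $C_l\setminus B_l'$ the prediction is within $3\zeta\epsilon_l$ of $Z_i(j)$.

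*Accept* a pair of $C_l$ if its prediction has norm at least $(1-3\zeta)\epsilon_l$. Let $T_l$ consist of the pairs of distinct indices accepted, in either order, at some level up to $l$.

It remains to check (15). Suppose that $e$ is first accepted at level $l$ through a pair outside $B_l'$. Then $\omega_e\ge(1-6\zeta)^2W_e$. Therefore
$$\sum_e(W_e-\omega_e)_+\le O(\zeta)+w(B')=O(\zeta).$$
Conversely, every pair in $(E_l\cap C_l)\setminus B_l'$ is accepted, and then $W_e\ge\epsilon_l^2\ge(1-\zeta)^2\omega_e$. The other pairs of $E$ carry energy at most $(1-\zeta)^{-2}(w(E\setminus C)+w(B'))=O(\zeta)$. The pairs below the last level carry at most $N^2\epsilon_{l_*}^2\le\zeta^2$. Hence $\sum_e(\omega_e-W_e)_+=O(\zeta)$.

On messages that cannot be decoded in this way, the decoder returns the empty set. $\square$

### 2.3. Bounding the Behavior of $\|\mathscr P_\Omega L\|_F$ from Above

**Theorem 12.** *Fix $\rho\in(0,1)$, $\kappa>0$, and $t$ with $\theta<t<1$. Let $(\log N)/k\to\kappa$ and $G\sim G(N,\rho)$. With high probability, every $k$-spread $L\in\mathbb C^{N\times N}$ with $\|L\|_F=1$ satisfies $\sum_{e\in G}\omega_e<t$.*

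*Proof.* Put $\Lambda(\lambda)=\log(1-\rho+\rho e^\lambda)$. Choose $\lambda>0$ with
$$\lambda t-\Lambda(\lambda)=D(t\|\rho)>2\kappa.$$
The variables $\xi_e=\lambda\mathbf 1_{e\in G}-\Lambda(\lambda)$ are independent, with $\mathbb E\exp(\xi_e)=1$ and $|\xi_e|\le\lambda$. So $\mathbb P(\sum_{e\in T}\xi_e>x)\le\exp(-x)$ for each fixed set $T$.

By (10), with probability at least $1-l_*/N$, every message sequence and every $l$ satisfy
$$\sum_{e\in T_l}\xi_e\le|m_1|+\dots+|m_l|+\log N. \tag{21}$$
Given $L$, use the messages of Theorem 11. Multiply (21) by $\epsilon_l^2-\epsilon_{l+1}^2$ for $l<l_*$ and by $\epsilon_{l_*}^2$ for $l=l_*$, and add. This gives
$$\sum_e\xi_eW_e\le\sum_l\epsilon_l^2|m_l|+\epsilon_1^2\log N\le2\kappa+O(\zeta).$$
By (14) and (15),
$$\lambda\sum_{e\in G}\omega_e-\Lambda(\lambda)\le2\kappa+O\big((1+\lambda)\zeta\big). \tag{22}$$
For a small enough fixed $\zeta$, the right side is less than $\lambda t-\Lambda(\lambda)$. $\square$

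*Proof of Theorem 2.* Let $\kappa>0$. Regard $\Omega$ as the edges between the two halves of $G(2n,\rho)$. Place $L$ in the upper right block of an otherwise zero $2n\times2n$ matrix, which is still $k$-spread. Theorem 12 shows that the supremum is at most $\theta+o(1)$; this is trivial if $\theta=1$. Lemma 6 with $h=\lceil k\rceil$ gives the reverse inequality with a rank-one matrix.

If $\kappa=0$, then $\mathcal L_k\subset\mathcal L_{(\log n)/\kappa'}$ for each fixed $\kappa'>0$ and large $n$. Letting $\kappa'\to0$ gives the upper bound $\rho+o(1)$, and the all-ones matrix attains it.

For the infimum, apply the same result to the complement of $\Omega$. $\square$

## 3. The Proofs of Theorems 3 and 5

*Proof of Theorem 3.* Represent $Q^\perp$ as the row space of a $p\times n^2$ standard Gaussian matrix $\Gamma$. With high probability, its least singular value is at least $(1-o(1))n$. For a set $\mathcal T$ in the unit ball that is independent of $\Gamma$, the Chevet–Gordon inequality and Gaussian concentration [18] give, with high probability,
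$$\sup_{X\in\mathcal T}\|\Gamma X\|\le\sqrt p+\mathbb E\sup_{X\in\mathcal T}\langle g,X\rangle+\sqrt n. \tag{23}$$
Here $g$ is a standard Gaussian $n\times n$ matrix.

Condition on $\Omega$. In operator norm, Jensen's inequality gives $\mathbb E\|\mathscr P_\Omega g\|\le\mathbb E\|g\|\le2\sqrt n$. Hence the expectation in (23) is at most $2n/\sqrt k=o(n)$ for the unit elements of $\mathcal L_k$, and also for their images under $\mathscr P_\Omega$. For unit matrices supported on $\Omega$ it is at most $\sqrt{|\Omega|}$. Thus, uniformly over the pairs in (4),
$$\|\mathscr P_{Q^\perp}L\|_F+\|\mathscr P_{Q^\perp}\mathscr P_\Omega L\|_F\le o(1)\|L\|_F,\qquad\|\mathscr P_{Q^\perp}S\|_F^2\le(\rho+o(1))\|S\|_F^2. \tag{24}$$

Normalize so that $\|L\|_F^2+\|S\|_F^2=1$. By Theorem 2, $2|\langle L,S\rangle|\le\sqrt\theta+o(1)$. Therefore $\|\mathscr P_Q(L+S)\|_F^2\le1+\sqrt\theta+o(1)$.

For the lower bound, suppose first that $\|\mathscr P_\Omega L\|_F\le(\sqrt\rho-\rho)\|L\|_F$. Then (24) gives
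$$\|\mathscr P_Q(L+S)\|_F^2\ge1-\sqrt\rho-o(1)\ge1-\sqrt\theta-o(1).$$
Otherwise write $S=S_1+S_2$, with $S_1$ parallel and $S_2$ orthogonal to $\mathscr P_\Omega L$. Then $S_2\perp L+S_1$, and $\|\mathscr P_{Q^\perp}S_1\|_F=o(1)$. Since $\rho\le\sqrt\theta$,
$$\|\mathscr P_Q(L+S)\|_F^2\ge\|L+S_1\|_F^2+(1-\rho)\|S_2\|_F^2-o(1)\ge1-\sqrt\theta-o(1). \tag{25}$$
So $\delta_k\le\sqrt\theta+o(1)$. The upper bound in (a) follows from $(\|L\|_F+\|S\|_F)^2\le2$.

Now take the extremal $L$ of Theorem 2 with $\|L\|_F=1$, and let $S=-\mathscr P_\Omega L/\|\mathscr P_\Omega L\|_F$. Then
$$\|\mathscr P_Q(L+S)\|_F^2\le\|L+S\|_F^2=2-2\sqrt\theta+o(1).$$
This shows that both bounds are sharp. For (b), let $L$ be the indicator of the full block in Lemma 6, with $h=\lceil k\rceil$, and put $S=-L$. $\square$

For Theorem 5 we need the approximate form of the Barthe–Forster scaling [19, 20]. We include its proof.

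**Lemma 13.** *Let $x_1,\dots,x_s$ span $\mathbb C^d$, and suppose that any $j$ of them span a space of dimension at least $dj/s$. Then there are real $t_i$ for which all the numbers*
$$\ell_i=e^{t_i}x_i^*\Big(\sum_je^{t_j}x_jx_j^*\Big)^{-1}x_i$$
*are arbitrarily close to $d/s$.*

*Proof.* Let $f(t)=\log\det(\sum_ie^{t_i}x_ix_i^*)-\frac ds\sum_it_i$. Order the $t_i$ decreasingly and choose a basis greedily. It contains at least $dj/s$ of the first $j$ vectors, with equality for $j=s$. By summation by parts, the sum of the $t_i$ over this basis is at least $\frac ds\sum_it_i$.

The Cauchy–Binet formula now shows that $f$ is bounded below. A smooth function that is bounded below has points of arbitrarily small gradient, and $\partial_if=\ell_i-d/s$. $\square$

*Proof of Theorem 5.* A partition into $r$ cliques gives an admissible matrix of rank $r$. By Bollobás's theorem on the chromatic number [21], applied to the complementary graph, the least such $r$ is given by (6) with high probability.

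For the lower bound it suffices to work over $\mathbb C$. Fix $0<\kappa'<\kappa<\frac12\log(1/\rho)$, and suppose that an admissible matrix $X$ has rank at most $\kappa'N/\log N$. Choose a nonempty set $A$ that minimizes $\operatorname{rank}(X_{A,A})/|A|$. Write this ratio as $d/s$, where $s=|A|$. Then $d\ge1$ because the diagonal is nonzero, and $d/s\le\kappa'/\log N$.

For each $A'\subset A$, both $X_{A',A}$ and $X_{A,A'}$ have rank at least $\operatorname{rank}(X_{A',A'})\ge d|A'|/s$. Lemma 13 therefore applies to the rows and to the columns of $X_{A,A}$. After row $i$ is multiplied by $e^{t_i/2}$, the number $\ell_i$ equals $\|U^*e_i\|^2$. Rescaling the columns does not change the column space, so the two sides can be scaled in turn.

Padding with zeros and normalizing gives a $k$-spread matrix, with $k=(\log N)/\kappa$, that vanishes at all nonadjacent pairs of distinct vertices. By (14) it has $\sum_{e\in G}\omega_e\ge1-1/k$. Since $\theta<1$, Theorem 12 excludes this with high probability. $\square$

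## 4. Conclusion

For square matrices, fixed corruption density, and a random subspace of codimension $o(n^2)$, we have found the asymptotic restricted isometry constant of PCP_RLM under subspace incoherence. The bound on the components in terms of observed data extends to all incoherent matrices until $\mu r$ reaches $n\log(1/\rho)/(2\log n)$. A single block shows that it extends no further.

Two questions remain. Our description of $L$ has a small additive error, so it does not give the constant when $\rho$ tends to $0$ or $1$. Under the additional bound on $\|UV^*\|_\infty$, Remark 7 determines the excess energy on $\Omega$ only within a factor of four.
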